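# Bootstrapping EM via Thinning and Convergence in General Two-Class Naive Bayes Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Daskalakis, Tzamos and Zampetakis showed that EM, pretrained by EM itself, learns a balanced two-class Naive Bayes model with binary i.i.d. features. We obtain such a guarantee for every identifiable two-class model with positive parameters. The features may have different distributions over arbitrary finite alphabets, the class weights are unknown, and the classes need not be well separated. Our pretraining step runs ordinary EM on data in which most entries have been erased at random. It succeeds because of a global result: for sufficiently sparse data, every stationary point of the population likelihood is either a product distribution or the true model. When the parameters are bounded away from degeneracy, the number of pretraining rounds does not depend on the number $n$ of features. After $t$ further steps on $N$ samples, every parameter then has error $e^{-\Omega(nt)}+O(\sqrt{\log n/N})$.

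## 1 Introduction

The Expectation-Maximization (EM) algorithm [DLR77] never decreases the likelihood, but this does not tell us whether it finds the true parameters. Most global guarantees concern Gaussian models. These include mixtures of two Gaussians [XHM16, DTZ17, XHM18], trees with one latent node [DDK22], and univariate mixtures with free weights [BB26].

We study the two-class *Naive Bayes model*, in which $n$ discrete features are independent given a hidden binary label. The closest earlier result is the main theorem of Daskalakis, Tzamos and Zampetakis [DTZ18, Theorems 5 and 11]. They assume equally likely classes and binary features that have uniform marginals and are i.i.d. given the label. On small iterates EM performs power iteration, and they use this "Power EM" to find a starting point for geometric convergence. The i.i.d. assumption makes the leading eigenvector parallel to the true parameter vector. For non-identical features this fails, and their evidence is experimental [DTZ18, Section 7.2].

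**Our Results.** Call a feature *informative* if its two class-conditional distributions differ. Identifiability requires three informative features. We show that three also suffice for EM to bootstrap itself. Our method, "Thinning Pretrained EM", first runs EM with most entries of the data replaced by a blank symbol, and then continues on the original data. We begin with the *population* algorithm, which has access to the data distribution.

**Theorem 1 (Convergence of Thinning Pretrained EM).** *Consider any two-class Naive Bayes model with positive parameters and at least three informative features. With enough thinning and pretraining, Thinning Pretrained EM converges geometrically to the true parameters. For models bounded away from degeneracy, $O(1)$ pretraining rounds suffice and the convergence factor is $e^{-\Omega(n)}$.*

This removes the assumptions of [DTZ18] that the features are identical, binary and marginally uniform, and that the classes are balanced. The algorithm is deterministic, and its error has no residual additive term. The main ingredient concerns unmodified EM.

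**Theorem 2 (Global Convergence for Sparse Features).** *Suppose that every feature takes a default value with probability sufficiently close to 1, and that three features are informative. Then the true model is the only non-product stationary point of the likelihood, even on the boundary of the parameter space. Every run of EM from positive parameters that ever beats the one-class fit converges geometrically to it.*

Its proof uses a structural fact that needs no sparsity.

**Theorem 3 (Order Preservation).** *In any two-class Naive Bayes model with positive parameters, every non-product stationary point orders the values of every feature consistently with the true likelihood ratio, up to one global exchange of labels.*

Finally, we pass to finitely many samples.

**Theorem 4 (Finite Samples).** *For models bounded away from degeneracy, $N=\Omega(\log n)$ samples suffice for Thinning Pretrained EM to estimate every parameter within $O(\sqrt{\log n/N})$.*

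The formal versions of Theorems 1–4 are Theorems 7, 6, 5 and 8, respectively.

**Related Work.** For Bernoulli mixtures, [ZPT19] study how EM escapes from one-cluster solutions, and [ABE+17] study likelihood maxima on the boundary of the model. The parameters can also be estimated by the method of moments. In particular, [ZCZJ14] initialize EM by a tensor decomposition. When there are sufficiently many features, they obtain the statistical rate of Theorem 4, for any number of classes. Our analysis of the final, local phase is similar to theirs. What is new here is that EM also performs the global search, for every $n\ge3$.

We use several known ideas. Convergence of the iterates follows the Łojasiewicz argument of [AMA05]. The coordinates of Section 2.1 are a form of the tree cumulants of [ZS12]. Logarithmic coordinates are standard in matrix scaling, and are used for rank-one completion in [MOSS19]. The principle that a weak-signal likelihood fits moments in increasing order appears in [KB23] for Gaussian mixtures.

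**Scope.** Our EM updates all parameters, whereas [DTZ18] fix the weights and marginals. Our constants come from compactness and are not explicit. We do not determine whether EM converges globally on every two-class model without pretraining.

## 2 Preliminaries

Feature $i$ takes values in a finite set $K_i$. A parameter $\theta$ consists of class weights $\pi_0,\pi_1$ and distributions $Q_{0i},Q_{1i}$ on each $K_i$. It defines
$$q=\pi_0Q_0+\pi_1Q_1,\qquad Q_y(x)=\prod_iQ_{yi}(x_i).$$
The true parameter is $\theta^*=(w_y,P_{yi})$, and we always assume that its entries are positive. It defines the data distribution $p$, with marginals $m_i$. Convergence to $\theta^*$ is understood up to exchanging the labels, and $\|\cdot\|$ denotes the maximum norm.

The log-likelihood is $\mathcal L(\theta)=\mathbb E_p\log q$. The best product distribution is $\prod_im_i$, and we write $\mathcal L_0$ for its log-likelihood. Put
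$$h=\frac pq,\qquad r_y=\frac{\pi_yQ_y}{q},\qquad G_{yi}(a)=\sum_{x:\,x_i=a}h(x)\prod_{j\ne i}Q_{yj}(x_j).$$
The population EM update is
$$\pi'_yQ'_{yi}(a)=\mathbb E_p\big[r_y\mathbf 1\{x_i=a\}\big]=\pi_yQ_{yi}(a)\,G_{yi}(a).\tag{2.1}$$

We call $\theta$ *stationary* if $q>0$, both weights are positive, and
$$G_{yi}(a)\le1\ \text{ for all }y,i,a,\quad\text{with equality whenever }Q_{yi}(a)>0.\tag{2.2}$$
These are the first-order conditions for maximizing $\mathcal L$. By (2.1), a stationary $q$ has marginals $m_i$. Moreover, (2.2) and the product rule give
$$\sum_x(h(x)-1)\,\dot q(x)\le0\tag{2.3}$$
along any smooth one-sided variation that keeps the parameters nonnegative. The variation need not preserve their normalization.

**Lemma 1.** *If EM starts from positive parameters and some iterate has $\mathcal L>\mathcal L_0$, then the iterates converge to a stationary point whose distribution $q$ is not a product.*

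**Lemma 2.** *If three features are informative, then the Jacobian of the EM map at $\theta^*$ has operator norm less than 1 in the norm defined by the complete-data Fisher information.*

### 2.1 Centered Coordinates and Initialization

Let $b_0,b_1>0$ sum to 1. Let $\phi_{0i},\phi_{1i}$ be nonnegative functions with $\bar\phi_i=b_0\phi_{0i}+b_1\phi_{1i}>0$. Their *centered coordinates* are
$$z=\sqrt{b_0/b_1},\qquad u_i=\sqrt{b_0b_1}\,(\phi_{1i}-\phi_{0i})/\bar\phi_i.$$
Then $\phi_{1i}=\bar\phi_i(1+zu_i)$ and $\phi_{0i}=\bar\phi_i(1-u_i/z)$. Nonnegativity becomes
$$-1/z\le u_i\le z.\tag{2.4}$$
Let $Z$ equal $z$ with probability $b_1$, and $-1/z$ otherwise. For every set $A$ of features,
$$\sum_yb_y\prod_{i\in A}\phi_{yi}=\Pi_A(u,z)\prod_{i\in A}\bar\phi_i,\qquad\Pi_A(u,z)=\mathbb E\prod_{i\in A}(1+Zu_i).$$
The first three moments of $Z$ are $0$, $1$ and $z-1/z$. Hence $\Pi_A=1$ for $|A|\le1$, and
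$$\Pi_{ij}=1+u_iu_j,\qquad\Pi_{ijk}=1+u_iu_j+u_iu_k+u_ju_k+(z-1/z)u_iu_ju_k.\tag{2.5}$$

The hypothesis of Lemma 1 is easy to arrange. For $\sigma:K_1\to(0,1)$, the *split along $\sigma$* is the parameter with
$$\pi_1Q_{11}=\sigma m_1,\qquad\pi_0Q_{01}=(1-\sigma)m_1,\qquad Q_{0j}=Q_{1j}=m_j\quad(j\ge2).$$

**Lemma 3.** *Suppose that at least two features are informative. EM reaches $\mathcal L>\mathcal L_0$ from each of the following starting points.*

*(a) The split along any $\sigma$ with $\mathbb E_{P_{11}}\sigma\ne\mathbb E_{P_{01}}\sigma$.*

*(b) The parameter with marginals $m_i$ and centered coordinates $(\epsilon u,z)$. Here $z>0$ is arbitrary, $u$ is any tuple of mean-zero functions outside a proper subspace, and $\epsilon>0$ is sufficiently small.*

Part (b) is the Power EM regime of [DTZ18]. Lemmas 1–3 are proved in Appendix A.

## 3 Order Preservation at Stationary Points

At a stationary point, the true and the fitted posterior of class 1 given a single feature are
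$$\rho_i=w_1P_{1i}/m_i,\qquad\tau_i=\pi_1Q_{1i}/m_i.$$

**Theorem 5.** *Let $\theta$ be stationary, with $q$ not a product. After possibly exchanging the fitted labels, $\tau_i$ is a nondecreasing function of $\rho_i$ for every $i$. Moreover, $\tau_i$ is nonconstant if and only if feature $i$ is informative.*

The proof is in Appendix B.

## 4 Sparse Features Convergence

Suppose that each alphabet contains a blank symbol $*$ and at least one other symbol. For an outcome $x$, let $A=A(x)$ be its set of nonblank features. We consider the Naive Bayes models
$$p(x)\ \propto\ \alpha^{|A|}\sum_yv_y\prod_{i\in A}\mu_{yi}(x_i),\qquad v_0+v_1=1.\tag{4.1}$$
Thus $P_{yi}(a)/P_{yi}(*)=\alpha\mu_{yi}(a)$, and $\alpha$ controls the sparsity. With binary features, (4.1) is a mixture of two Bernoulli products with rare ones.

We call $(v,\mu)$ *$\delta$-admissible* if:

1. $v_y\ge\delta$, $\mu_{yi}(a)\ge\delta$ and $\sum_{a\ne*}\mu_{yi}(a)\le1$;
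2. for each $i$, each of $\max_a(\mu_{1i}-\mu_{0i})(a)$ and $\max_a(\mu_{0i}-\mu_{1i})(a)$ is either at most $0$ or at least $\delta$;
3. at least three features have $\mu_{0i}\ne\mu_{1i}$.

After rescaling $\alpha$, any fixed positive $(v,\mu)$ satisfying condition 3 is admissible for some $\delta$.

**Theorem 6.** *For all $n\ge3$ and $\delta>0$ there is $\alpha_0(n,\delta)>0$ such that the following holds for every $\delta$-admissible model (4.1) with $\alpha\le\alpha_0$. The two labelings of $\theta^*$ are the only stationary points with non-product $q$. Consequently, every run of EM from positive parameters that reaches $\mathcal L>\mathcal L_0$ converges geometrically to $\theta^*$. This includes the runs of Lemma 3.*

The proof is in Appendix C. Outcomes with one, two and three nonblank entries determine, in turn, the marginals, the vectors $u_i$ and the scalar $z$. The main difficulty is that the fitted model need not resemble a sparse one. It could contain a rare class with many nonblank entries, and no expansion in $\alpha$ is uniform over such models. Steps 1–4 of the proof exclude them.

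## 5 Pre-Training EM via Thinning

To *thin* a sample, we keep each entry independently with probability $\alpha/(1+\alpha)$, and replace it by a new symbol $*$ otherwise. The result follows (4.1) with $v=w$ and $\mu=P$. EM treats $*$ like any other symbol. In particular, it may give $*$ different probabilities in the two classes.

**Thinning Pretrained EM $(\alpha,L)$**

1. Choose $i\ne j$, $a$ and $b$ maximizing $|p(x_i=a,x_j=b)-m_i(a)m_j(b)|$. Renumber so that $i=1$ and $j=2$, and put $a^\circ=a$. Let $\sigma$ equal $2/3$ at $a^\circ$ and $1/3$ elsewhere.
2. Use either the single block $\{1,\dots,n\}$ or the triples $\{1,2,j\}$, $j\ge3$. On each block, run $L$ steps of EM on the thinned distribution, starting from the split along $\sigma$, with $\sigma(*)=1/3$.
3. Condition each fitted $Q_{yi}$ on being nonblank. Label each block so that $Q_{11}(a^\circ)\ge Q_{01}(a^\circ)$. Form $\theta^{(0)}$ by taking each parameter from the first block that contains it.
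4. Run EM on the original distribution from $\theta^{(0)}$, obtaining $\theta^{(1)},\theta^{(2)},\dots$

Call a model *$\delta$-regular* if $w_y\ge\delta$, $P_{yi}(a)\ge\delta$ and $\|P_{1i}-P_{0i}\|\ge\delta$ for all $y,i,a$. The models of [DTZ18, Theorem 11], whose common mean lies in $(\delta,1-\delta)$, are $\delta/2$-regular.

**Theorem 7.** *(a) Fix any model with at least three informative features. For every sufficiently small $\alpha$, and then every sufficiently large $L$, the single-block algorithm converges geometrically to $\theta^*$.*

*(b) For every $\delta>0$ there are $\alpha,L,c>0$, depending only on $\delta$, such that for every $n\ge3$ and every $\delta$-regular model, the algorithm with triples satisfies*
$$\|\theta^{(t)}-\theta^*\|\le e^{-cnt}\qquad\text{for all }t\ge0.$$

The proof is in Appendix D.

## 6 Convergence with Finite Samples

Given $N$ independent samples, we replace $p$ throughout by their empirical distribution. All steps use the same samples. To thin a triple, we average exactly over its eight erasure patterns.

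**Theorem 8.** *The constants in Theorem 7(b), and a further constant $C=C(\delta)$, can be chosen so that the following holds for every $\eta\in(0,1)$. If $N\ge C\log(n/\eta)$, then with probability at least $1-\eta$,*
$$\|\theta^{(t)}-\theta^*\|\le e^{-cnt}+C\sqrt{\frac{\log(n/\eta)}N}\qquad\text{for all }t\ge0.$$

In Euclidean norm the statistical error is $\tilde O(\sqrt{n/N})$, compared with $\tilde O(n/\sqrt N)$ in [DTZ18, Theorem 12]. The proof is also in Appendix D.

## A Proofs for Section 2

### A.1 Proof of Lemma 1

The iterates stay positive. They eventually lie in a compact set $\{\mathcal L\ge\mathcal L_1\}$ with $\mathcal L_1>\mathcal L_0$. On this set $q$ is not a product, and $q,\pi_0,\pi_1$ are bounded below.

Write $s=\sqrt\theta$ coordinatewise, so that $s$ lies on a product of spheres. The usual EM inequality gives
$$\mathcal L(\theta')-\mathcal L(\theta)\ge\mathrm{KL}(\pi'\|\pi)+\sum_{y,i}\pi'_y\,\mathrm{KL}(Q'_{yi}\|Q_{yi})\ge c\|s'-s\|^2.$$
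EM multiplies each coordinate of $\theta$ by a bounded factor $g$, so the corresponding coordinate of $s'-s$ is $s(\sqrt g-1)$. That coordinate of the spherical gradient is $2s(g-1)$ for a weight, and $2\pi'_ys(g-1)$ for an entry of $Q_{yi}$. Hence $\|\nabla\mathcal L\|\le C\|s'-s\|$.

Let $\bar s$ be a limit point, and put $e_t=\mathcal L(\bar s)-\mathcal L(s_t)\ge0$. Since $\mathcal L$ is analytic near $\bar s$, the Łojasiewicz inequality gives $|\mathcal L-\mathcal L(\bar s)|^\gamma\le C\|\nabla\mathcal L\|$ there, for some $\gamma\in(0,1)$. So, while $s_t$ is near $\bar s$,
$$e_t^{1-\gamma}-e_{t+1}^{1-\gamma}\ge c\|s_{t+1}-s_t\|.$$
Summing shows that the sequence eventually stays near $\bar s$ and has finite length. It therefore converges.

By (2.1), each positive bounded sequence $\pi_yQ_{yi}(a)$ is multiplied by factors that converge to the limiting $G_{yi}(a)$. This limit is thus at most 1, and it equals 1 if the sequence has a positive limit. This is (2.2). ∎

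### A.2 Proof of Lemma 2

We first record that, if at least three of the functions $f_i$ are nonzero, then
$$\dot u\mapsto(\dot u_i\otimes f_j+f_i\otimes\dot u_j)_{i<j}\quad\text{is injective.}\tag{A.1}$$
Indeed, an element of the kernel has $\dot u_i=c_if_i$ for all $i$, with $c_i+c_j=0$ whenever $f_i,f_j\ne0$. Any three such indices force these constants to vanish.

The Jacobian of EM at $\theta^*$ is $I-\mathcal I_c^{-1}\mathcal I_o$, where $\mathcal I_o\preceq\mathcal I_c$ are the observed-data and complete-data Fisher informations [DLR77]. It suffices to show that $\mathcal I_o\succ0$, or equivalently that $\dot q=0$ implies $\dot\theta=0$.

Use centered coordinates. The one-feature marginals give $\dot{\bar\phi}_i=0$. The two-feature marginals give $\dot u=0$, by (2.5) and (A.1). The marginal of three informative features then gives $\dot z=0$. ∎

### A.3 Proof of Lemma 3

(a) The split has $q=\prod_im_i$ and $r_1=\sigma(x_1)$. For an informative feature $j\ne1$, the function $\mathbb E_p[\sigma(x_1)\mid x_j]$ is nonconstant. So the first step changes $\theta$, and it strictly increases $\mathcal L$ by the first inequality of Appendix A.1.

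(b) Define $(\Sigma u)_i=\mathbb E_p[\sum_ju_j(x_j)\mid x_i]$. This operator is self-adjoint and positive semidefinite for the inner product $\sum_i\mathbb E_{m_i}[u_iu'_i]$. Since $\Sigma-I$ is nonzero and has trace zero, the top eigenvalue of $\Sigma$ exceeds 1. At the parameter $(\epsilon u,z)$,
$$r_1=\pi_1+\epsilon\sqrt{\pi_0\pi_1}\sum_ju_j+O(\epsilon^2),\qquad\mathcal L-\mathcal L_0=\tfrac12\epsilon^2\langle u,(\Sigma-I)u\rangle+O(\epsilon^3).$$
So a fixed number $t$ of EM steps maps $(\epsilon u,z)$ to $(\epsilon\Sigma^tu,z)+O(\epsilon^2)$. If $u$ is not orthogonal to the top eigenspace, the quadratic form is positive at $\Sigma^tu$ for some $t$. Now take $\epsilon$ small. ∎

## B Proof of Theorem 5

Fix $i$, and use the subscript $-i$ for distributions of the other features. Put
$$p_\rho=(1-\rho)P_{0,-i}+\rho P_{1,-i},\qquad q_\tau=(1-\tau)Q_{0,-i}+\tau Q_{1,-i},\qquad\ell_\rho(\tau)=\mathbb E_{p_\rho}\log q_\tau.$$
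Since $q$ is not a product, $Q_{0,-i}\ne Q_{1,-i}$. So $\ell_\rho$ is strictly concave, and has a unique maximizer $U(\rho)\in[0,1]$.

Given $x_i=a$, the conditional laws under $p$ and $q$ are $p_{\rho_i(a)}$ and $q_{\tau_i(a)}$. The derivative of $\ell_{\rho_i(a)}$ at $\tau_i(a)$ is therefore $G_{1i}(a)-G_{0i}(a)$. By (2.2),
$$\tau_i(a)=U(\rho_i(a)).$$

Let $\Delta=\ell_1'-\ell_0'$ and $g_y(\tau)=\mathbb E_{P_{y,-i}}[\tau Q_{1,-i}/q_\tau]$, with $g_y(0)=0$ and $g_y(1)=1$. Each $g_y$ is nondecreasing, and $g_1-g_0=\tau(1-\tau)\Delta$ on $(0,1)$. The number $F=\mathbb E_{P_1}r_1-\mathbb E_{P_0}r_1$ does not depend on $i$, and
$$F=\mathbb E_{P_{1i}}\big[(g_1-g_0)(\tau_i)\big]+\frac{\mathrm{Cov}_{m_i}(\rho_i,\,g_0(\tau_i))}{w_0w_1}.\tag{B.1}$$

Suppose that $U(0)<U(1)$. Since $\ell_\rho=(1-\rho)\ell_0+\rho\ell_1$, every $U(\rho)$ lies in $[U(0),U(1)]$. We have $\Delta>0$ on the part of this interval inside $(0,1)$. Hence $U$ is nondecreasing, and both terms in (B.1) are nonnegative. The first term is positive if $\tau_i$ takes a value in $(0,1)$. Otherwise $\tau_i$, whose mean is $\pi_1$, takes both values $0$ and $1$, and the second term is positive. Thus $F>0$.

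In the same way, $U(0)>U(1)$ implies $F<0$. If $U(0)=U(1)$, then $\tau_i\equiv\pi_1$ and $\Delta(\pi_1)=0$, so $F=0$.

Some $\tau_i$ is nonconstant, so $F\ne0$. Label the fitted classes so that $F>0$. Then $U(0)<U(1)$ for every $i$, which proves monotonicity.

If feature $i$ is uninformative, then $\rho_i$ is constant, and so is $\tau_i$. If it is informative and $\tau_i\equiv\pi_1$, then $\ell'_\rho(\pi_1)=0$ for two values of $\rho$. This contradicts $\Delta(\pi_1)>0$. ∎

## C Proof of Theorem 6

The convergence statement follows from the classification of stationary points and Lemmas 1–3.

Suppose that the classification fails. Then there is a sequence of $\delta$-admissible models with $\alpha\to0$, each having a non-product stationary point other than the truth. We pass to subsequences freely, so that the alphabets are fixed and every bounded quantity under discussion converges. Admissibility is preserved in the limit. The constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, do not vary along the sequence.

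Let $(f,z^*)$ be the centered coordinates of $(v,\mu)$, and put $f_i(*)=0$. Then $\rho_i$ is a strictly increasing function of $f_i$. Admissibility gives
$$z^*\asymp1,\qquad-1/z^*+c\le f_i\le z^*-c.\tag{C.1}$$
It also shows that each of $\max f_i$ and $-\min f_i$ is either zero or at least $c$.

Write $\star$ for the all-blank outcome. Call $x$ a *single*, *pair* or *triple* if $|A|=1$, $2$ or $3$. Put $\bar\mu(x)=\prod_{i\in A}\bar\mu_i(x_i)$, and let $\Pi^*(x)$ be $\Pi_A(f,z^*)$ evaluated at $x$. Then
$$p(x)=p(\star)\,\alpha^{|A|}\bar\mu(x)\Pi^*(x)\asymp\alpha^{|A|}.$$

Label the fitted classes as in Theorem 5. By exchanging both the true and the fitted labels if necessary, we may also assume that $\pi_0Q_0(\star)\ge\pi_1Q_1(\star)$.

### Step 1: The likelihood ratio is bounded

Since $q$ has marginals $m_i$, we have $q(\star)=1-O(\alpha)$. Hence $\pi_0\ge1/3$, and $Q_{0i}(a)=O(\alpha)$ for $a\ne*$.

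Let $x$ be the single with $x_i=a\ne*$. Then $1\ge G_{0i}(a)\ge(1-O(\alpha))h(x)$. Also $q(x)\le m_i(a)=(1+O(\alpha))p(x)$. So $h(x)=1+O(\alpha)$ and $m_i(a)-q(x)=O(\alpha^2)$. Therefore
$$h=1+O(\alpha)\ \text{ on }\{|A|\le1\},\qquad q(|A|\ge2)=O(\alpha^2).\tag{C.2}$$

Now let $x'$ be a pair with nonblank entries $x'_i=a$ and $x'_j=b$. Keeping one more term of $G_{0i}(a)$ gives
$$1\ge1-O(\alpha)+\tfrac12Q_{0j}(b)h(x').$$
The same holds with the two entries exchanged. So $h(x')=O(1)$ unless both $Q_{0i}(a)$ and $Q_{0j}(b)$ are $o(\alpha)$. In that case $\pi_1Q_1$ gives both singles mass $\asymp\alpha$. By its product form, it gives $x'$ mass at least $c\alpha^2$. In either case $q\asymp\alpha^2$ on pairs.

Fix a sufficiently small constant $c_0$. If $Q_{0i}(a)<c_0\alpha$, then class 1 carries at least half of $q$ on the single with $x_i=a$, and on every pair with $x_i=a$. Taking ratios, we get
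$$Q_{0i}(a)<c_0\alpha\quad\Longrightarrow\quad Q_{1j}(b)\asymp\alpha\,Q_{1j}(*)\ \text{ for all }j\ne i,\ b\ne*.\tag{C.3}$$
An outcome containing such a symbol $a$ therefore receives mass at least $c\alpha^{|A|}$ from class 1. Every other outcome receives such mass from class 0. We conclude that
$$h=O(1)\quad\text{everywhere.}\tag{C.4}$$

**Notation for the remaining steps.** Put
$$\kappa_i=\frac{Q_{1i}(*)}{Q_{0i}(*)},\qquad D_i=Q_{1i}-\kappa_iQ_{0i},\qquad\beta_i=\frac{\|D_i\|}{\alpha\kappa_i}\in[0,\infty].$$
Order the features so that $\beta_1\ge\beta_2\ge\cdots$.

The function $D_i/m_i$ is a positive multiple of $\tau_i-\tau_i(*)$. By Theorem 5, it is a nondecreasing function of $f_i$ that vanishes where $f_i=0$, and $\beta_3>0$. If $D_i\ne0$, then $|D_i|/m_i$ is maximized at a nonzero extreme of $f_i$, where $|f_i|\ge c$. Since $m_i(a)\asymp\alpha$ for $a\ne*$,
$$D_if_i\ge0,\qquad\sum_aD_i(a)f_i(a)\ge c\|D_i\|.\tag{C.5}$$

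Define $z\in[1,\infty]$ by $z^2=\pi_0Q_0(\star)/(\pi_1Q_1(\star))$. When $z<\infty$, consider the functions $\omega_{yi}(a)=Q_{yi}(a)/(\alpha Q_{yi}(*))$, $a\ne*$, with weights $r_y(\star)$. Let $(u,z)$ be their centered coordinates. With notation as for $p$,
$$q(x)=q(\star)\,\alpha^{|A|}\bar\omega(x)\Pi(x).$$
By (C.2), $\bar\omega_i=\bar\mu_i+O(\alpha)$. Hence $\|u_i\|\asymp\beta_i/z$, and $\bar\omega_iu_i$ is a positive multiple of $D_i$. Let $x^{(i)}$ be the single that keeps only entry $i$ of $x$. Then
$$h=\lambda\,\frac{\Pi^*}{\Pi},\qquad\lambda(x)=h(\star)^{1-|A|}\prod_{i\in A}h(x^{(i)})=1+O(\alpha).\tag{C.6}$$
Since $q\asymp\alpha^2$ on pairs,
$$1+u_iu_j\asymp1\quad(i\ne j),\qquad\beta_1\beta_2=O(z^2).\tag{C.7}$$

Call a direction $(\dot u,\dot z)$ *feasible* if it preserves (2.4) for a short time. Varying only $(u,z)$ in (2.3), we find that every feasible direction satisfies
$$\sum_{x:\,|A|\ge2}\alpha^{|A|-2}\,\bar\omega(x)\,(h(x)-1)\,\dot\Pi(x)\le0.\tag{C.8}$$

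### Step 2: $\alpha\beta_3\to0$

Suppose that $\alpha\beta_3\ge c$. The conclusion of (C.3) would make all but one of the $\beta_j$ bounded. Hence $Q_{0i}(a)\asymp\alpha$ for all $i$ and all $a\ne*$.

Let $Q^\infty=\lim Q_1$, which is a product distribution. Features 1, 2 and 3 are each nonblank with positive $Q^\infty$-probability. So (C.2) gives $\pi_1=O(\alpha^2)$, and therefore $Q_{0i}=m_i+O(\alpha^2)$. It follows that
$$h=(1+o(1))\frac{\Pi^*}{1+R},\qquad R(x)=\frac{\pi_1Q_1(x)}{\pi_0Q_0(x)}\asymp\pi_1\alpha^{-|A|}Q_1(x).$$

For $a\ne*$ we have $Q^\infty_i(a)=\lim D_i(a)$. So every symbol in the support of $Q^\infty_i$ has $f_i\ge0$. If this support contains a nonblank symbol, then by monotonicity of $D_i/m_i$ it contains one with $f_i\ge c$.

When all $f_i(x_i)\ge0$, the factors $1+Zf_i(x_i)$ in $\Pi^*$ are nonnegative and nondecreasing in $Z$, and have mean 1. Chebyshev's association inequality gives $\Pi^*(x)\ge1+f_i(x_i)f_j(x_j)$ for all $i\ne j$. Thus $\Pi^*\ge1$ on these outcomes, and $\Pi^*\ge1+c^2$ if two entries have $f_i\ge c$.

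Let $s\ge3$ be the largest value of $|A|$ on the support of $Q^\infty$. There are two cases.

*Case 1: $|A|$ is not constant on the support.* The sequences $\pi_1\alpha^{-k}$ for consecutive $k$ differ by the factor $1/\alpha$. So there is a real number $\nu$ such that, on the support, $R\to0$ when $|A|<\nu$ and $R\to\infty$ when $|A|>\nu$. Since $|A|$ is a sum of one-feature functions, (2.2) gives
$$\mathbb E_{Q_1}[(h-1)(\nu-|A|)]=0.$$
By (C.4) we may pass to the limit. The limiting integrand is nonnegative on the support. If $\nu<s$, it is positive where $|A|=s$. If $\nu\ge s$, it is positive at a supported outcome with $s-1\ge2$ nonblank entries, all having $f_i\ge c$. This is a contradiction.

*Case 2: $|A|=s$ on the whole support.* Then $A$ itself is constant there. Since $\mathbb E_{Q_1}h=1$, (C.4) forces $\pi_1\alpha^{-s}=O(1)$. Fix $j\in A$, and blank entry $j$ of any supported outcome. The resulting outcome has $R=O(\pi_1\alpha^{1-s})\to0$, and it still has $s-1\ge2$ nonblank entries. The bounds on $\Pi^*$ give $\lim G_{1j}(*)>1$, contradicting (2.2).

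### Step 3: The fitted correlations do not degenerate

We show that
$$z<\infty,\qquad\|u\|=O(1),\qquad\|u_1\|,\|u_2\|\ge c,\qquad\text{and either }z=O(1)\text{ or }\|u_3\|\ge c.\tag{C.9}$$

Suppose first that $Q_{0j}(b)=0$ for some $j\ge2$ and some $b$. Then (C.3) gives $\beta_1=O(1)$, so $z<\infty$. Moreover $z=u_j(b)=O(\beta_j/z)$. Thus $z=O(1)$ and $\beta_1\ge\beta_2\ge\beta_j\ge c$, which gives (C.9).

Otherwise $G_{0j}\equiv1$ for all $j\ge2$. We claim that $z<\infty$ and $\beta_2\beta_3\ge cz^2$. Together with (C.7), this gives $\beta_1\asymp\beta_2\asymp\beta_3\asymp z$, and hence (C.9).

If the claim fails, then
$$h=1+f_jf_k+o(1)\quad\text{on every pair with }A=\{j,k\}\not\ni1.\tag{C.10}$$
Indeed, if $z<\infty$ then $u_ju_k\to0$, and (C.6) applies. If $z=\infty$ then $Q_{11}(*)=0$. In that case $q$ has product form on $\{x_1=*\}$, so $h=\lambda\Pi^*$ there.

Expand $Q_{1j}=\kappa_jQ_{0j}+D_j$ for $j\ge2$. By (2.2),
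$$0\ge\sum_aQ_{01}(a)(G_{11}(a)-1)=\sum_{T\subseteq\{2,\dots,n\}}H_T\prod_{l\ge2,\ l\notin T}\kappa_l,\tag{C.11}$$
where
$$H_T=\sum_x(h(x)-1)\prod_{j\in T}D_j(x_j)\prod_{i\notin T}Q_{0i}(x_i).$$
We estimate these terms according to $|T|$.

- If $|T|\le1$, then $H_T=0$, because $G_{0j}\equiv1$ for $j\ge2$.
- If $T=\{j,k\}$, we use $D_j(*)=D_k(*)=0$, $Q_{0i}(*)=1-O(\alpha)$, (C.4), (C.10) and (C.5) to obtain
$$H_T=\Big(\sum D_jf_j\Big)\Big(\sum D_kf_k\Big)+o(\|D_j\|\|D_k\|)\ge c\|D_j\|\|D_k\|.$$
- If $|T|\ge3$, then $H_T=O(\prod_{j\in T}\|D_j\|)$. Every element $l$ of $T$ other than its two smallest has $l\ge4$, so $\|D_l\|=o(\kappa_l)$ by Step 2. The term of $T$ in (C.11) is thus negligible compared with the term of its two smallest elements.

So the right side of (C.11) is at least $c\|D_2\|\|D_3\|\prod_{l\ge4}\kappa_l$. This is positive, since $\beta_3>0$ and $\beta_l<\infty$ for $l\ge4$. The contradiction proves the claim.

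### Step 4: $z=O(1)$

Suppose that $z\to\infty$. By (C.9), $z\asymp\beta_3$, so $\alpha z\to0$ by Step 2. The direction $\dot u=0$, $\dot z=-z$ is feasible. Indeed, it relaxes the lower bound in (2.4), and the upper bound is inactive because $u$ is bounded.

In this direction $\dot\Pi=0$ on pairs, and $\dot\Pi=-(z+1/z)u_iu_ju_k$ on triples. On larger outcomes $\dot\Pi=O(z^{|A|-2})$, because $\mathbb EZ^k=(z^k+(-1)^kz^{2-k})/(1+z^2)$. Dividing (C.8) by $\alpha z$ gives
$$\sum_{\text{triples}}\bar\omega\,(1-h)\,u_iu_ju_k\le o(1).$$
Since $u\ge-1/z$, each product $u_iu_ju_k$ has a nonnegative limit. By (C.9), at least one of these limits is positive. Wherever the limit is positive, (2.5) gives $\Pi\to\infty$, so $h\to0$. The left side therefore has a positive limit, which is a contradiction.

### Step 5: $u-f\to0$

In this step only, $u,z,f,z^*,\bar\mu$ denote the limits. For a fixed direction that is feasible along the sequence, (C.6)–(C.8) give
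$$\sum_{\text{pairs}}\bar\mu\,\frac{f_if_j-u_iu_j}{1+u_iu_j}\,(\dot u_iu_j+u_i\dot u_j)\le0.\tag{C.12}$$
By (C.5) and (C.9), $u_jf_j\ge0$ for all $j$, and $\sum\bar\mu_ju_jf_j>0$ for $j=1,2$.

If $u_i(a)=0\ne f_i(a)$, move only this coordinate, with $\dot u_i(a)=f_i(a)$. If $f_i(a)=0\ne u_i(a)$, move only this coordinate, with $\dot u_i(a)=-u_i(a)$. Each of these directions is feasible and makes the left side of (C.12) positive. Thus $u$ and $f$ have the same zeros and the same signs.

Put $\psi=\log(f/u)$ on their common support, and $\psi=0$ elsewhere. Take $\dot u=\psi u$ and $\dot z=z\log(z^*/z)$. At any constraint of (2.4) that is active in the limit, (C.1) gives
$$\dot z-\dot u=z\log\frac{z^*}{f}>0\quad\text{if }u=z,\qquad\dot u-\frac{\dot z}{z^2}=-\frac{\log(|f|z^*)}{z}>0\quad\text{if }u=-\frac1z.$$
So this direction is eventually feasible along the sequence. Now (C.12) reads
$$\sum_{\text{pairs}}\bar\mu\,\frac{u_i^2u_j^2}{1+u_iu_j}\,\big(e^{\psi_i+\psi_j}-1\big)(\psi_i+\psi_j)\le0.$$
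Every term is nonnegative. Hence $\psi_i(a)+\psi_j(b)=0$ whenever $i\ne j$ and $f_i(a)f_j(b)\ne0$. Since three features are informative, $\psi=0$.

### Step 6: The stationary point equals the truth

We return to the sequence, and put
$$d_0=\max_{|A|\le1}|h-1|,\qquad d_u=\|u-f\|\to0,\qquad d_z=|z-z^*|=O(1).$$
By (C.4), (C.6) and the boundedness of $(u,z)$, we have $\Pi\asymp1$ everywhere. Also $\lambda=1+O(d_0)$. So $h-1=O(d_0+d_u)$ on pairs, and $h-1=O(d_0+d_u+d_z)$ on larger outcomes.

The function $p-q=q(h-1)$ has zero total mass and zero one-feature marginals. Solving these equations for its values on $\{|A|\le1\}$ gives $d_0=O(\alpha d_0+\alpha d_u+\alpha^2d_z)$. Thus
$$d_0=O(\alpha d_u+\alpha^2d_z).\tag{C.13}$$

The direction $\dot u=f-u$, $\dot z=z^*-z$ is feasible. Indeed, $\dot u=o(1)$. By (C.1), an active upper bound in (2.4) forces $\dot z\ge c$, and an active lower bound forces $\dot z\le-c$. We now estimate $\sum\bar\omega(h-1)\dot\Pi$ over outcomes of each size, using $h-1=(\Pi^*-\Pi)/\Pi+O(d_0)$.

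- On pairs, $\Pi^*-\Pi=\dot\Pi+O(d_u^2)$. By (A.1) applied to the limiting $f$, the largest $|\dot\Pi|$ on pairs is $\asymp d_u$. So the sum is at least $cd_u^2-Cd_0d_u$.
- On triples, (2.5) gives
$$\Pi^*-\Pi=\Big(1+\frac1{zz^*}\Big)\dot z\,f_if_jf_k+O(d_u),\qquad\dot\Pi=\Big(1+\frac1{z^2}\Big)\dot z\,f_if_jf_k+O(d_u).$$
Some triple has $|f_if_jf_k|\ge c$. So the sum is at least $cd_z^2-C(d_0+d_u)(d_u+d_z)$.
- On larger outcomes, the sum is $O((d_0+d_u+d_z)(d_u+d_z))$.

Substituting these estimates and (C.13) into (C.8), we get
$$0\ge c\,(d_u^2+\alpha d_z^2)-C\,(\alpha d_u^2+\alpha d_ud_z+\alpha^2d_z^2).$$
The last bracket is $O(\sqrt\alpha)\,(d_u^2+\alpha d_z^2)$. For small $\alpha$ this forces $d_u=d_z=0$, and then $d_0=0$ by (C.13). So $q(\star),\bar\omega,u,z$ all take their true values, and $\theta=\theta^*$. This contradicts the choice of the sequence. ∎

## D Proofs of Theorems 7 and 8

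The covariance maximized in step 1 of the algorithm equals
$$w_0w_1\,|P_{1i}(a)-P_{0i}(a)|\,|P_{1j}(b)-P_{0j}(b)|.\tag{D.1}$$

**Theorem 7(a).** By (D.1), $P_{11}(a^\circ)\ne P_{01}(a^\circ)$, so the split satisfies Lemma 3(a) for the thinned model. That model is $\delta$-admissible for some $\delta$ independent of $\alpha$. By Theorem 6, $\theta^{(0)}\to\theta^*$ as $L\to\infty$ whenever $\alpha\le\alpha_0(n,\delta)$. Lemma 2 completes the proof. ∎

We prove Theorems 7(b) and 8 together. Put $\varepsilon=\sqrt{\log(n/\eta)/N}$ in the finite-sample case, and $\varepsilon=0$ in the population case. All constants below depend only on $\delta$. The hypothesis on $N$ lets us assume that $\varepsilon$ is below any such constant.

Let $r^*_y$ be the true posterior of class $y$, and let $\mathcal B=\{x:r_0^*r_1^*>e^{-n\delta^2/4}\}$. Alphabets have size at most $1/\delta$. By Hoeffding's inequality and a union bound, with probability at least $1-\eta$ the following functions all have empirical means within $C\varepsilon$ of their expectations:

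- the functions $r_y^*\mathbf 1\{x_i=a\}$ and $\mathbf 1_{\mathcal B}$;
- the indicators of all outcomes of at most three features;
- if $n<n_0$, the indicators of all outcomes, where $n_0$ is the constant chosen below.

We work on this event.

### D.1 The final phase

We claim that there is a constant $\varrho>0$ such that
$$\|\theta^{(0)}-\theta^*\|\le\varrho\quad\Longrightarrow\quad\|\theta^{(t)}-\theta^*\|\le e^{-cnt}+C\varepsilon\ \text{ for all }t.\tag{D.2}$$

Each pair $P_{0i},P_{1i}$ has total variation distance at least $\delta$. Hence
$$\mathbb E_p[r_0^*r_1^*]\le\sum_x\sqrt{P_0(x)P_1(x)}\le(1-\delta^2)^{n/2}.$$
By Markov's inequality, $p(\mathcal B)\le e^{-n\delta^2/4}$.

Let $d=\|\theta-\theta^*\|\le\varrho\le\delta/2$. The log-odds of $r_1$ and $r_1^*$ differ by at most $C_1nd$. So
$$|r_1-r_1^*|\le\min\{1,\ C_1nd,\ C_1nd\,e^{C_1nd}\,r_0^*r_1^*\}.$$
Choose $\varrho$ with $C_1\varrho\le\delta^2/8$. Use the third bound outside $\mathcal B$, and the first two on $\mathcal B$. The empirical mean of $|r_1-r_1^*|$ is then at most $2C_1ne^{-n\delta^2/8}d+C\varepsilon$.

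Now $w_yP_{yi}(a)=\mathbb E_p[r_y^*\mathbf 1\{x_i=a\}]$ and $w_y\ge\delta$. Comparing with the empirical form of (2.1), we obtain a constant $n_0$ such that for $n\ge n_0$,
$$\|\theta'-\theta^*\|\le e^{-cn}d+C\varepsilon,\qquad e^{-cn}\le\tfrac12.$$
For small $\varepsilon$ the ball of radius $\varrho$ is invariant, and (D.2) follows.

For $3\le n<n_0$, the $\delta$-regular models form finitely many compact families. The EM map is jointly smooth in the positive parameter and the data distribution. By Lemma 2, there is $\kappa<1$ such that
$$\|\theta'-\theta^*\|_{\mathcal I_c}\le\kappa\|\theta-\theta^*\|_{\mathcal I_c}+C\varepsilon$$
on a ball of uniform radius. The norms $\|\cdot\|_{\mathcal I_c}$ are uniformly equivalent to $\|\cdot\|$. Decreasing $\varrho$ and $c$ gives (D.2) in this case too. We also require $\varrho<\delta^2/4$.

### D.2 The pretraining phase

By (D.1) and regularity, step 1 of the algorithm selects a symbol with $|P_{11}(a^\circ)-P_{01}(a^\circ)|\ge\delta^2/2$. Let $\mathcal F$ be the compact family of $\delta$-regular three-feature models, each with such a marked symbol.

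The positive and negative parts of $P_{1i}-P_{0i}$ each have total mass at least $\delta$, spread over at most $1/\delta$ symbols. So the thinned models are $\delta^2$-admissible. Fix $\alpha=\alpha_0(3,\delta^2)$. By Lemma 3(a) and Theorem 6, population pretraining converges to the truth for every member of $\mathcal F$.

This convergence is uniform over $\mathcal F$. Indeed, each run enters an arbitrarily small contracting ball of Lemma 2 after finitely many steps. By continuity, the runs of all nearby models enter their own such balls at the same step, and they remain there. A finite subcover gives a constant $L$ for which the output on every block, conditioned to be nonblank, is within $\varrho/2$ of the truth up to labeling.

With $\alpha$ and $L$ fixed, this output is a uniformly continuous function of the block's data distribution in a neighborhood of $\mathcal F$. For small $\varepsilon$, each empirical output is therefore within $\varrho$ of the truth. Since $\varrho<\delta^2/4$, step 3 of the algorithm labels all blocks consistently. Thus $\|\theta^{(0)}-\theta^*\|\le\varrho$, and (D.2) proves both theorems. ∎
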